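# Good Region Graphs That Cannot Be Morphed into EP

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) with a connected decomposable base can be rewritten as generalized belief propagation (GBP) on a "good" region graph: one that is non-singular and has total counting number one. Welling, Minka and Teh asked whether there are good region graphs that are not equivalent to any EP-graph. We give one on seven variables. We then show that EP may need width linear in the number of variables, the largest order possible, to match a good region graph of constant width. For a family of Ising models, this holds for the leading error at weak coupling, against regions of three variables. For a family of noisy parity models, GBP with regions of eleven variables is exact, while EP of sublinear width, started from uniform messages, reports probability 1/2 for nearly all variables although they are nearly deterministic. Both bounds cover every acyclic structured region graph, with the usual conventions that features come from cliques and that each factor belongs to one region.

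## 1 INTRODUCTION

The accuracy of GBP (Yedidia et al., 2005) depends heavily on its region graph. Welling, Minka and Teh (2005), henceforth WMT, proposed obtaining this graph from a structured EP approximation (Minka, 2001; Minka & Qi, 2004). In their formalism of structured region graphs (SRGs), an EP-graph is acyclic, and every acyclic SRG is good. The two main designs they recommend, stars and overlapping boxes, both arise in this way. They ended by asking whether other good region graphs exist.

The answer determines what a designer loses by searching only among EP approximations. Gelfand & Welling (2012) related good loop-graphs to fundamental cycle bases, which supplies many candidates but does not say whether EP can reproduce them. The closest negative result we know is due to Olmos et al. (2012). They found that their tree-structured EP decoder does not improve on the asymptotic threshold of belief propagation for typical LDPC ensembles on the erasure channel. That result concerns tree bases and compares EP with ordinary belief propagation.

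We allow arbitrary bases, decomposable or not, and more generally arbitrary acyclic SRGs, chosen with full knowledge of the model. There are three conclusions.

1. A good loop-graph on seven variables is equivalent to no EP-graph. A larger one is equivalent to no acyclic SRG of any width (Theorems 2 and 3).
2. On certain Ising models, a good loop-graph of triangles removes the entire leading weak-coupling error of belief propagation. Every acyclic SRG of width below a constant fraction of $n$ retains at least a fifth of it (Theorem 4).
3. On certain noisy parity models, a good region graph with regions of eleven variables is exact. Every acyclic SRG of width below a constant fraction of $n$, run from uniform messages, errs by almost 1/2 on almost every marginal (Theorem 5).

A single region of width $n$ is always exact, so the order of both lower bounds is optimal.

Our tools are classical. Weak-coupling expansions are a standard way to assess cluster approximations (Pelizzola, 2005). The arguments about subtrees and separators come from Gavril (1974) and Robertson & Seymour (1986). The use of parity constraints on expanders to force large width comes from proof complexity (Urquhart, 1987; Ben-Sasson & Wigderson, 2001).

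## 2 ACYCLIC REGION GRAPHS

All variables take values $\pm1$, and all factors are strictly positive. For a set $S$ of variables, $\chi_S$ denotes their product. We regard a function of some variables as a function of all of them.

We follow the definitions of WMT. An SRG is a directed acyclic graph of regions. Each region has a set of cliques, and every clique of a child lies in a clique of its parent. Each factor belongs to exactly one outer (parentless) region. The *structure* $\mathcal G(R)$ joins two variables if they share a clique or a factor of $R$. With $c_R=1-\sum_{A\in\mathrm{an}(R)}c_A$, the free energy is

$$F=\sum_R c_R\sum_{x_R}q_R(x_R)\log\frac{q_R(x_R)}{f_R(x_R)}, \tag{1}$$

where $f_R$ is the product of the factors of $R$. Parent and child beliefs must agree on the child's cliques.

An SRG is *non-singular* if uniform beliefs are its only fixed point when the factors are uniform. It is *good* if also $\sum_Rc_R=1$. It is *acyclic* if its links contain no undirected cycle. An *EP-graph* is an acyclic SRG in which all outer regions are parents of a single base region and share its cliques.

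**Definition** The *width* of an SRG is one plus the largest treewidth of a structure $\mathcal G(R)$.

Junction tree computations in an SRG of width $w$ use tables of size $2^w$.

### 2.1 Message passing

We treat an acyclic SRG as a tree of regions in which each link $\ell$ carries the cliques of its child. If the SRG is disconnected, we connect it by links with no cliques. Let $\mathrm{proj}_\ell[q]$ be the unique distribution that factorizes over the cliques of $\ell$ and agrees with $q$ on each of them. Beliefs and updates are

$$q_R\propto f_R\prod_{R'\sim R}m_{R'\to R},\qquad m_{R\to R'}\leftarrow m_{R\to R'}^{1-\tau}\left(\frac{\mathrm{proj}_\ell[q_R]}{m_{R'\to R}}\right)^{\tau}, \tag{2}$$

where $\ell$ joins $R$ to $R'$. A *run* may use any schedule and any damping parameters $\tau$. On an EP-graph, (2) includes the usual EP updates.

In an acyclic SRG, $c_R=1-|\mathrm{pa}(R)|$. For a parent $R$ and child $D$, take $\log m_{D\to R}$ to be the sum of the link's Lagrange multipliers, and put $m_{R\to D}=q_D/m_{D\to R}$. This turns the stationarity conditions for (1), equations (7) and (8) of WMT, into the fixed-point equations of (2).

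### 2.2 Facts about graphs

**Separators** Suppose a graph has treewidth less than $w$, and $m$ of its vertices are marked. Deleting at most $w/\delta$ suitable vertices leaves at most $\delta m$ marked vertices in each component. For $\delta=1/2$, deleting $w$ vertices suffices (Robertson & Seymour, 1986).

**Expanders** There is $\kappa\in(0,1]$ such that arbitrarily large simple cubic graphs satisfy $|\partial S|\ge\kappa|S|$ for every set $S$ of at most half the vertices. Here $\partial S$ is the set of edges leaving $S$ (see Hoory et al., 2006). Also, for every $\lambda>0$ there is an even $r$ for which there are arbitrarily large $r$-regular graphs of girth at least 7 and second adjacency eigenvalue at most $\lambda r$ (Lubotzky et al., 1988). In such a graph on $m$ vertices, a set $S$ spans at most $\frac{r|S|}{2}\big(\frac{|S|}{m}+\lambda\big)$ edges.

## 3 CAPTURED TRIANGLES

Consider an Ising model $p\propto\exp\sum_{ij}J_{ij}x_ix_j$, with one factor per edge of a graph. An approximation estimates $E[x_ix_j]$ from the belief of the region holding factor $ij$.

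A *triangle loop-graph* has as regions all vertices, all edges and some triangles of the graph. We say that it *captures* those triangles.

For an acyclic SRG and an edge $e$, define a subtree $\mathcal T_e$ as follows. Start at the region holding factor $e$, and repeatedly follow links that have a clique containing $e$. The SRG *captures* triangle $ijk$ if $\mathcal T_{ij}\cap\mathcal T_{ik}\cap\mathcal T_{jk}$ is nonempty.

**Theorem 1** For small $J$, a triangle loop-graph or an acyclic SRG has a unique fixed point near the uniform one. Its estimate of $E[x_ix_j]$ is

$$J_{ij}+\sum_{k:\ ijk\text{ captured}}J_{ik}J_{kj}+O(\|J\|^3). \tag{3}$$

The true value has the same expansion, with the sum taken over all triangles containing $ij$.

**Proof:** For a distribution proportional to $\exp\sum_{S\ne\emptyset}\eta_S\chi_S$, the moments $\mu_S=E\chi_S$ satisfy

$$\mu_S=\eta_S+\Phi_S(\eta)+O(\|\eta\|^3),\qquad \Phi_S(\eta)=\tfrac12\sum_{T\triangle U=S}\eta_T\eta_U .$$

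This gives the true value. It also gives the inverse relation $\eta_S=\mu_S-\Phi_S(\mu)+O(\|\mu\|^3)$. Put $J_S=0$ when $S$ is not an edge.

*Loop-graphs.* Consistent beliefs are parameterized by one moment $\mu_S$ for each region $S$. Stationarity reads $\sum_{R\supseteq S}c_R\eta^R_S=J_S$. Since $\sum_{R\supseteq S}c_R=1$, the Jacobian at $\mu=0$ is the identity, and the implicit function theorem applies. We obtain

$$\mu_S=J_S+\sum_{R\supseteq S}c_R\Phi_S(\mu^R)+O(\|J\|^3).$$

For $S=ij$, the second-order terms come from the triangle regions $ijk$, each of which contributes $J_{ik}J_{kj}$.

*Acyclic SRGs.* Let $\nu^{R\to R'}_S$ and $J^R_S$ be the coefficients of $\chi_S$ in $\log m_{R\to R'}$ and $\log f_R$. Give each link the belief proportional to the product of its two messages. Then

$$\eta^R=J^R+\sum_{R'\sim R}\nu^{R'\to R},\qquad \eta^\ell=\nu^{R\to R'}+\nu^{R'\to R}.$$

The fixed-point equations say that $\mu^R_S=\mu^\ell_S$ whenever $R$ is an end of $\ell$ and $S$ lies in a clique of $\ell$. Their linearization is

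$$\nu_S^{R\to R'}=J^R_S+\sum_{R''\sim R,\ R''\neq R'}\nu_S^{R''\to R}.$$

On a tree this system is triangular, so the implicit function theorem again applies.

Fix $S$, keep only the links with a clique containing $S$, and let $K$ be a component of the resulting forest. The messages cancel in the identity

$$\sum_{R\in K}\eta^R_S-\sum_{\ell\in K}\eta^\ell_S=\sum_{R\in K}J^R_S.$$

All regions and links of $K$ have the same moment $\mu^K_S$, and $K$ has one more region than it has links. Hence

$$\mu^K_S=\sum_{R\in K}J^R_S+\sum_{R\in K}\Phi_S(\mu^R)-\sum_{\ell\in K}\Phi_S(\mu^\ell)+O(\|J\|^3).$$

To first order, therefore, the regions and links of $\mathcal T_e$ have $\mu_e=J_e$, and all other moments vanish. Now take $S=ij$ and $K=\mathcal T_{ij}$. The coefficient of $J_{ik}J_{kj}$ is the number of regions minus the number of links in $\mathcal T_{ij}\cap\mathcal T_{ik}\cap\mathcal T_{jk}$. This intersection is empty or a tree, so the coefficient is 0 or 1 accordingly. □

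It follows that a triangle loop-graph and an acyclic SRG can be equivalent, in the sense of having the same fixed points for all $J$, only if they capture the same triangles. A different fixed point of the loop-graph cannot supply the missing match. Its triangle beliefs have no three-variable interaction, so they are near uniform whenever its edge beliefs are.

## 4 LOOP-GRAPHS OUTSIDE EP

Theorems 7 and 8 of WMT give a simple test for goodness. A loop-graph is non-singular if its loops can be removed one at a time, each containing an edge that lies in no other remaining loop. Its total counting number is (loops) − (edges) + (vertices).

### 4.1 Seven variables

**Theorem 2** The loop-graph on $K_7$ with triangles

$$245,\ 146,\ 147,\ 156,\ 157,\ 167,\ 125,\ 135,\ 126,\ 236,\ 137,\ 237,\ 124,\ 134,\ 234$$

is good and is not equivalent to any EP-graph.

**Proof:** Remove the triangles in the order listed, using the edges 45, 46, 47, 56, 57, 67, 25, 35, 16, 36, 17, 27, 12, 13, 23. The total counting number is $15-21+7=1$.

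In an EP-graph, call $e$ a *base edge* if it lies in a base clique. Then $\mathcal T_e$ is the whole tree for a base edge, and a single outer region otherwise. So a triangle is captured exactly when its non-base edges all belong to the same outer region.

Suppose an EP-graph captures exactly the listed triangles. Since 123 is not listed, it has two non-base edges $vu$ and $vu'$ in different outer regions. For $v=1,2,3$, take $\{s,t\}=\{4,5\},\{4,6\},\{4,7\}$ respectively. In each case $vus$, $vu's$, $vut$ and $vu't$ are listed, and $vst$ is not.

If $vs$ were not a base edge, it would share an outer region with both $vu$ and $vu'$, which is impossible. So $vs$ is a base edge, and likewise $vt$. But then $vst$ is captured, a contradiction. □

### 4.2 Arbitrary acyclic SRGs

The next two results share a construction. Take a graph $G$ and a set $\mathcal P$ of two-edge paths whose pairs of endpoints are distinct non-edges of $G$. Close each path into a triangle with a *shortcut* edge. Add a vertex $o$ adjacent to all others, and a triangle $ouv$ for each edge $uv$ of $G$. Call the resulting loop-graph $\Lambda(G,\mathcal P)$.

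This loop-graph is good. The first kind of triangle can be removed using the shortcuts, and then the second kind using the edges of $G$. The unused edges form a spanning star, so the total counting number is one.

**Theorem 3** Some good triangle loop-graph is not equivalent to any acyclic SRG.

**Proof:** Take $m$ points and a family of triples such that each point lies in four triples and the incidence graph has girth at least 10. Such biregular graphs exist (Füredi et al., 1995). Let $G$ join points that share a triple. Let $\mathcal P$ consist of the two-edge paths whose edges come from different triples. By the girth condition, their endpoint pairs are distinct non-edges.

Suppose an acyclic SRG captures the same triangles as $\Lambda(G,\mathcal P)$. Then it captures none of the triples. Pairwise intersecting subtrees of a tree have a common node, so every triple has two edges with disjoint subtrees. Assign the triple to the point where those two edges meet.

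There are $4m/3$ triples, so two of them, $\{v,a,b\}$ and $\{v,c,d\}$, are assigned to the same point $v$. Thus

$$\mathcal T_{va}\cap\mathcal T_{vb}=\mathcal T_{vc}\cap\mathcal T_{vd}=\emptyset .$$

The triangles $vac$, $vbc$, $vad$ and $vbd$ are captured. Hence $\mathcal T_{vc}$ and $\mathcal T_{vd}$ each meet both $\mathcal T_{va}$ and $\mathcal T_{vb}$. Both therefore contain the path joining these two subtrees, a contradiction. □

### 4.3 Linear width

Non-equivalence leaves open whether a slightly wider EP-graph might be at least as accurate. The next theorem rules this out.

**Theorem 4** There are bounded-degree Ising models on arbitrarily many spins $m$, with common coupling $\beta$ and $M=\Theta(m)$ triangles, for which the following holds. Let the *error* be the sum over edges of the absolute error in $E[x_ix_j]$, at the fixed point of Theorem 1. As $\beta\to0$ with the graph and the approximation fixed:

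- belief propagation has error $3M\beta^2+O(\beta^3)$;
- a good triangle loop-graph, using one additional uncoupled spin, has error $O(\beta^3)$;
- every acyclic SRG of width at most $m/40000$, with or without that spin, has error at least $\frac15\cdot3M\beta^2+O(\beta^3)$.

**Proof:** Let $G=(V,E)$ be an $r$-regular graph from Section 2.2, with $\lambda=1/200$ and $|V|=m$. Orient it so that every vertex has $r/2$ incoming and $r/2$ outgoing edges. Let $\mathcal P$ be the set of its $M=mr^2/4$ directed two-edge paths. Put coupling $\beta$ on $E$ and on the shortcuts, and coupling zero on the edges at $o$.

A triangle of coupled edges gives a closed walk in $G$ of length at most 6, which lies in a tree. Assign heights in this tree so that they increase by one along each directed edge. The three height changes around the triangle lie in $\{\pm1,\pm2\}$ and sum to zero. So they are $\pm(1,1,-2)$ in some order, and the triangle is a path of $\mathcal P$ with its shortcut.

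By (3), the error is $3\beta^2$ times the number of these triangles that are missed, plus $O(\beta^3)$. Belief propagation misses all of them, and $\Lambda(G,\mathcal P)$ misses none.

Now take an acyclic SRG of width $w\le m/40000$. Choose a region $R$ such that each branch of the tree at $R$ holds at most half the factors of $E$. Let $B=\{e\in E:R\in\mathcal T_e\}$. These edges lie in $\mathcal G(R)$. Deleting at most $200w$ vertices therefore cuts $(V,B)$ into components of size at most $m/200$, and

$$\frac{|B|}{|E|}\le\frac{400w}{m}+\frac1{200}+\lambda\le\frac1{50}.$$

Color every other edge $e\in E$ by the branch containing $\mathcal T_e$. Let $\rho_a\le1/2$ be the fraction of $E$ with color $a$, and let $s_{va}$ be the corresponding fraction among the edges at $v$.

Let $I$ be the unsigned vertex-edge incidence matrix of $G$. The matrix $I^{\mathsf T}I$ has eigenvalue $2r$ on constants, and all its other eigenvalues are at most $(1+\lambda)r$. Applying this to the indicator of color $a$ gives

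$$\frac1m\sum_v s_{va}^2\le\rho_a^2+\frac{1+\lambda}{2}(\rho_a-\rho_a^2)\le\frac{1+\lambda}{2}\rho_a+\frac{\rho_a^2}{2}.$$

Pick a path of $\mathcal P$ uniformly. Its triangle can be captured only if one of its two edges is in $B$ or both have the same color. Given the middle vertex $v$, the two edges are independent, and their probabilities of having color $a$ average to $s_{va}$. So both have color $a$ with probability at most $s_{va}^2$. The captured fraction is therefore at most

$$\frac{2}{50}+\frac{1+\lambda}{2}+\frac14<\frac45. \qquad\square$$

The fraction $1/5$ cannot be raised above $3/4$ on these models. Use a fully factorized base and one outer region per vertex. Assign each edge of $G$ to a random endpoint, and each shortcut to its middle vertex. This EP-graph has width at most $r+1$ and captures a quarter of the triangles on average. A complete failure of EP needs a different model.

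## 5 A MODEL ON WHICH GBP IS EXACT

**Theorem 5** For every $\varepsilon\in(0,1/2)$ there is $\alpha>0$ such that, for infinitely many $n$, some model $p$ with $n$ binary variables and fewer than $n$ strictly positive factors has both of the following properties.

1. It has a good region graph, closed under intersection, with at most 11 variables per region. GBP on this graph has exactly one positive fixed point, and its beliefs are the true marginals.
2. For every acyclic SRG of width at most $\alpha n$, there are at least $(1-\varepsilon)n$ variables $y$ with $p(y=1)\ge1-\varepsilon$ to which every run of (2) from uniform messages assigns probability exactly $1/2$, in every region and at every iteration.

This section constructs the model and proves part 1. Section 6 proves part 2.

### 5.1 Checks and chains

Let $G=(V,E)$ be a cubic expander on $m$ vertices, and put $\gamma=\kappa/24$. Introduce variables $o$, $z_v$ for $v\in V$, and $x_e$ for $e\in E$. The *check* at $v$ is

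$$h_v=o\,z_v\prod_{e\ni v}x_e .$$

A *chain* is a sequence of $k$ *steps* $(a_1,b_1),\dots,(a_k,b_k)$, each a pair of vertices. Each chain has its own variables $y_1,\dots,y_k$. With $y_0=1$, put $g_i=y_{i-1}y_i\,h_{a_i}h_{b_i}$. For a family of chains and $\theta\in[0,1)$, the model is

$$p\propto\prod_{v}(1+\theta h_v)\prod_{\text{chains}}\ \prod_{i=1}^k(1+\theta g_i). \tag{4}$$

**Theorem 6** There are constants $k$ and $K\ge100/\varepsilon^2$, depending only on $\varepsilon$, such that for large $m$ there is a family of between $Km/2$ and $Km$ chains with these properties.

- **(a)** The $2k$ vertices of each chain are at pairwise distance at least 3.
- **(b)** For two steps in different chains, at most one of the four cross pairs of vertices is equal or adjacent.
- **(c)** For any disjoint $A_1,A_2\subseteq V$, each of size at least $\gamma m$, all but an $\varepsilon/3$ fraction of the chains have a step $(a_j,b_j)\in A_1\times A_2$ with $j\le\varepsilon k/3$.

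**Proof:** Choose $k_0$ with $(1-\gamma^2)^{k_0}\le\varepsilon/8$. Put $k=\lceil3k_0/\varepsilon\rceil$ and $K=\lceil100/\varepsilon^2\rceil$. Draw $Km$ chains with independent uniform vertices.

For fixed $A_1,A_2$, a chain has none of its first $k_0$ steps in $A_1\times A_2$ with probability at most $\varepsilon/8$. By Hoeffding's inequality, the probability that this happens for more than an $\varepsilon/4$ fraction of the chains is at most $\exp(-Km\varepsilon^2/32)\le e^{-3m}$. There are at most $3^m$ choices of $(A_1,A_2)$, so with high probability it happens for none of them.

A chain violates (a) with probability $O(1/m)$. If two steps from chains satisfying (a) violate (b), the two close pairs involve four different positions. This has probability $O(1/m^2)$. The expected number of violations is therefore $O(1)$. With high probability, deleting at most $\sqrt m$ chains removes them all, and (c) then holds for large $m$. □

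Fix such a family, and set $\theta=(1-2\varepsilon)^{1/(3k)}$. Replacing the $z$'s by the $h$'s and the $y$'s by the $g$'s is an invertible change of variables. So under (4), the $h$'s and $g$'s are independent with mean $\theta$, and are independent of the uniform variables $o$ and $x_e$. Moreover,

$$y_i=\prod_{j\le i}g_j\,h_{a_j}h_{b_j}. \tag{5}$$

By (a), the $3i$ terms are distinct. Hence $Ey_i=\theta^{3i}$, and $p(y_i=1)\ge1-\varepsilon$.

### 5.2 The region graph

Use the following complete regions, ordered by inclusion. Here $d_v$ is the number of steps containing $v$, and $y_0$ is omitted from $Q_1$.

| Region | Variables | Counting number |
|---|---|---|
| $Q_i$, for each step | $\{y_{i-1},y_i\}\cup C_{a_i}\cup C_{b_i}$ | $1$ |
| $C_v$, for each vertex | $\{o,z_v\}\cup\{x_e:e\ni v\}$ | $1-d_v$ |
| one for each edge | $\{o,x_e\}$ | $-1$ |
| one for each step with $i<k$ | $\{o,y_i\}$ | $-1$ |
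| root | $\{o\}$ | $1$ minus the sum of the others |

Assign each factor to any outer region containing its variables.

**Theorem 7** This region graph satisfies part 1 of Theorem 5.

**Proof:** A region has at most 11 variables. Properties (a) and (b) give closure under intersection and the listed counting numbers, whose sum is one.

Every region contains $o$. Therefore

$$F=\sum_{s=\pm1}q(o=s)\,F_s-H(q(o)),$$

where $H$ is entropy and $F_s$ is the free energy of the beliefs conditioned on $o=s$. A positive family of beliefs is stationary exactly when both conditional families are stationary and $q(o=s)\propto e^{-F_s}$.

By the table, $F_s$ is the Bethe free energy of the following junction graph. Its nodes are the $Q_i$ and the $C_v$, holding the factors $1+\theta g_i$ and $1+\theta h_v$ respectively. Each $Q_i$ is joined to $C_{a_i}$ and to $C_{b_i}$, with the whole of that check as separator. Adjacent checks are joined with separator $x_e$, and consecutive steps with separator $y_i$. The positive stationary points are the positive sum-product fixed points on this graph (Yedidia et al., 2005). We determine the messages in order.

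1. Summing over $y_k$ shows that all messages from $Q_k$ are constant. Going backwards along the chain, summing over $y_i$ shows that the messages from $Q_i$ to $Q_{i-1}$, $C_{a_i}$ and $C_{b_i}$ are constant.
2. Summing over $z_v$ then shows that the messages from $C_v$ to adjacent checks are constant.
3. The message from $C_v$ to each of its steps is thus proportional to $1+\theta h_v$.
4. Going forwards, the message from $Q_i$ to $Q_{i+1}$ is proportional to $1+\theta^{3i}y_i$.

So there is exactly one fixed point, and a single pass finds it. Its belief on $C_v$ is proportional to $1+\theta h_v$. Its belief on $Q_i$ is proportional to

$$(1+\theta g_i)(1+\theta h_{a_i})(1+\theta h_{b_i})(1+\theta^{3(i-1)}y_{i-1}).$$

By (5) and (a), these are the true conditional marginals. Flipping $o$ and all the $z_v$ exchanges the two conditional problems. Hence $F_+=F_-$, and $q(o)$ is uniform, as it should be.

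The case $\theta=0$ gives non-singularity. The graph also passes the reduction test of WMT. With the factors removed, shrink each $Q_i$ to its children's cliques, keeping a singleton for $y_k$. Split at $\{o\}$ and merge duplicates, and then do the same for each $C_v$. The result is acyclic. □

## 6 WHAT AN ACYCLIC SRG CAN TRANSMIT

Identify a product of variables with its set of variables, viewed as a vector over $\mathbb F_2$. Multiplication becomes addition, and the vectors $h_v$ and $g_i$ are linearly independent. For $S\subseteq V$, write $h(S)=\sum_{v\in S}h_v$. This set consists of $z_v$ for $v\in S$, $x_e$ for $e\in\partial S$, and possibly $o$.

Let $\Gamma$ be a graph on the variables. A set is *complete* in $\Gamma$ if its members are pairwise adjacent. Call $v\in V$ *exposed* in $\Gamma$ if it belongs to some $S$ with $h(S)$ complete, and *hidden* otherwise. A vertex hidden in $\Gamma$ is hidden in every subgraph of $\Gamma$.

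We first find a cut of the SRG with many hidden checks on both sides. We then show that message passing cannot combine two such checks across the cut.

### 6.1 Finding a cut

**Theorem 8** If $\Gamma$ has treewidth less than $w\le\kappa m/12$, then at least $3\gamma m$ vertices are hidden in $\Gamma$.

**Proof:** Choose a set $Z$ of at most $w$ variables such that each component of $\Gamma-Z$ contains at most $m/2$ of the $z_v$. Let $U$ be the set of exposed $v$ with $z_v\notin Z$. Partition $U$ into classes according to the component containing $z_v$.

We claim that an edge $e=uv$ of $G$ between different classes has $x_e\in Z$. Take $S\ni u$ with $h(S)$ complete. Since $z_u$ and $z_v$ are not adjacent in $\Gamma$, we have $v\notin S$. So $x_e\in h(S)$, and $x_e$ is adjacent to $z_u$. By symmetry it is also adjacent to $z_v$, which proves the claim.

Summing the expansion inequality over the classes gives

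$$\kappa|U|\le2w+3(m-|U|).$$

Hence $m-|U|\ge\kappa m/4-w/2$. At most $w$ exposed vertices lie outside $U$. The number of hidden vertices is therefore at least $\kappa m/4-3w/2\ge\kappa m/8=3\gamma m$. □

**Theorem 9** Take an acyclic SRG for (4) of width at most $\kappa m/12$. There are a partition of its regions into sides 1 and 2, a graph $\Gamma$, and sets $A_1,A_2\subseteq V$ of size at least $\gamma m$ such that:

- every clique of a link between the sides is complete in $\Gamma$;
- every $v\in A_s$ is hidden in $\Gamma$, and its check factor lies on side $s$.

**Proof:** Locate each vertex at the region holding its check factor. For a link $\ell$, let $\Gamma_\ell$ be the graph formed by its cliques. If some link has at least $\gamma m$ vertices hidden in $\Gamma_\ell$ on each side, cut there and take $\Gamma=\Gamma_\ell$.

Otherwise, direct every link away from a side with fewer than $\gamma m$ such vertices. Some region $R$ has all its links directed inwards. Take $\Gamma=\mathcal G(R)$, which contains $\Gamma_\ell$ for every link at $R$. Then each branch at $R$ holds fewer than $\gamma m$ vertices hidden in $\Gamma$. The region $R$ holds none, because its own factors are complete in $\Gamma$.

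By Theorem 8, there are at least $3\gamma m$ hidden vertices in all. Add branches to side 1 until it first holds at least $\gamma m$ of them. It then holds fewer than $2\gamma m$. Let side 2 consist of $R$ and the remaining branches. □

### 6.2 An invariant of message passing

Fix this cut, and let $W_s$ be the span of the vectors $h_v$ and $g_i$ whose factors lie on side $s$. By independence, $W_1\cap W_2=0$.

Build a subspace $L$ starting from $L=0$. As long as some vector of $W_1+L$ or $W_2+L$ is complete in $\Gamma$ and lies outside $L$, enlarge $L$ by that vector. The final subspace has three properties.

- **(L1)** Every complete vector of $W_s+L$ lies in $L$.
- **(L2)** $L$ is spanned by complete vectors of $W_1+W_2$.
- **(L3)** $L=(L\cap W_1)+(L\cap W_2)$.

The last holds because adding $f+l$, with $f\in W_s$ and $l\in L$, has the same effect as adding $f$.

For a subspace $W$, let $\mathcal A(W)$ be the real span of the functions $\chi_S$ with $S\in W$.

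**Theorem 10** In every run of (2) from uniform messages, all beliefs on side $s$ lie in $\mathcal A(W_s+L)$ at all times.

**Proof:** A function lies in $\mathcal A(W)$ exactly when it is invariant under flipping any set of variables in $W^\perp$. So $\mathcal A(W)$ is closed under products and under real powers of positive functions.

If every clique marginal of $q$ on a link $\ell$ lies in $\mathcal A(W)$, then so does $\mathrm{proj}_\ell[q]$. Indeed, such a flip preserves both these marginals and the family of factorized distributions, and the projection is unique.

We show by induction that messages within side $s$ lie in $\mathcal A(W_s+L)$, and that messages between the sides lie in $\mathcal A(L)$. Uniform messages satisfy this. Whenever it holds, the beliefs on side $s$ lie in $\mathcal A(W_s+L)$, since the factors there lie in $\mathcal A(W_s)$.

Marginalizing onto a clique keeps exactly the terms $\chi_S$ with $S$ inside that clique. Updates within a side therefore preserve the hypothesis. For a link between the sides, every surviving $S$ is complete in $\Gamma$, so it lies in $L$ by (L1). The projection lies in $\mathcal A(L)$, and hence so does the updated message. □

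**Proof of Theorem 5, part 2:** The number of variables is at most $(Kk+3)m$. Put $\alpha=\kappa/(12(Kk+3))$, so that Theorem 9 applies.

Suppose a chain has a step $(a_j,b_j)\in A_1\times A_2$, and let $i\ge j$. We claim that the vector $\{y_i\}$ lies in neither $W_1+L$ nor $W_2+L$.

By (5), $\{y_i\}=u_1+u_2$, where $u_s\in W_s$ is the sum of the terms of (5) whose factors lie on side $s$. If the claim fails, then (L3) and $W_1\cap W_2=0$ put $u_1$ or $u_2$ in $L$.

Let $\pi$ be the linear map that deletes all $y$ variables. It satisfies $\pi(h_v)=h_v$ and $\pi(g_t)=h_{a_t}+h_{b_t}$. Since $\pi(\{y_i\})=0$, we get

$$\pi(u_1)=\pi(u_2)\in\pi(L).$$

The image of a complete vector of $W_1+W_2$ is a complete set of the form $h(S)$. By (L2), $\pi(L)$ therefore lies in the span of the exposed checks.

If $g_j$ is on side 1, then $u_2$ includes the term $h_{b_j}$ but not $g_j$. By (a), no other term of (5) involves $b_j$. So the hidden check $h_{b_j}$ has coefficient one in $\pi(u_2)$. If $g_j$ is on side 2, then in the same way the hidden check $h_{a_j}$ has coefficient one in $\pi(u_1)$. Both cases contradict the linear independence of the checks, and the claim follows.

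By Theorem 10, the coefficient of $y_i$ in every belief is zero. Every belief thus gives $y_i=1$ probability exactly $1/2$, whereas $p(y_i=1)\ge1-\varepsilon$.

By (c), this argument covers all but a $2\varepsilon/3$ fraction of the $y$ variables. The other variables number $1+5m/2$, which is at most $\varepsilon n/3$ because $n\ge Km/2$. □

## 7 DISCUSSION

Acyclicity guarantees a good region graph, but insisting on it can raise the table size from a constant to $2^{\Omega(n)}$. The two width bounds have the same cause. In a tree of regions, everything that crosses a central cut must pass through the cliques of a single structure of small treewidth. A good region graph can use many small overlaps whose union has large treewidth.

The bounds have limits. Theorem 4 concerns the leading coefficient at weak coupling, and we do not claim that its remainder is uniform in the graph. Theorem 5 covers all iterates from uniform messages, and so every fixed point they converge to, but it does not exclude other fixed points. Both theorems use the SRG formalism as WMT defined it. They do not cover features other than those of cliques, changes of variables, or the reuse of a factor in several regions.

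Several questions are left open. Does a linear lower bound survive when factors may be reused? Can the failure in Theorem 5 occur with binary pairwise factors? How hard is it to decide whether a given good region graph is equivalent to an EP-graph?
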